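# SHARP EXCESS RISK BOUNDS FOR POSITIVE UNLABELLED MULTI-LABEL LEARNING WITH JOINT FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

We study weighted empirical risk minimization over an $\ell_{2,1}$ ball for positive unlabelled data with $K$ targets, $p$ features and $n$ observations. Teisseyre (2022) bounded its excess risk by a multiple of $\sqrt{K\log(p)/n}$. For the same estimator and any smooth convex loss, including the log loss, we replace $K\log p$ by $\tau+\kappa\log p$, up to a remainder of order $\log(n)/n$. Here $\tau$ and $\kappa$ are the trace and the largest eigenvalue of the second moment matrix of the residuals. The targets may be arbitrarily dependent, the model may be misspecified, and the features need only be bounded. For the log loss, errors in the weights enter the bound quadratically. A one-pass method attains the same leading term with a smaller remainder and also covers non-smooth convex losses. Lower bounds for the log loss show that both guarantees are sharp up to absolute constants.

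**Keywords:** positive and unlabelled data, multi-label classification, feature selection, excess risk, minimax rate.

## 1. Introduction

**1.1. Problem description.** In positive unlabelled multi-label (PU-ML) data, every instance has $K$ binary targets. A target is revealed only if it is positive, and even then not always. A medical record, for example, lists only the diseases that were diagnosed.

Teisseyre (2022) proposed to fit $K$ linear predictors to such data by minimizing a weighted empirical risk over an $\ell_{2,1}$ ball of radius $\Lambda$. The main result of that paper (Theorem 2) states that, for $\rho$-Lipschitz losses and features bounded by $B$,

$$E[R(\hat A)-R(A^*)]=O\left(\rho\Lambda B\sqrt{\frac{K\log p}{n}}\right).\tag{1}$$

In (1) every target pays the price $\log p$ of searching for features, although the purpose of the constraint is to share this search. The bound also assumes exact weights, and it has no accompanying lower bound. We address these three points.

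**1.2. Related work.** Excess risk bounds for single-label PU data with instance-dependent labelling were given by Coudray *et al.* (2023) and Rejchel *et al.* (2023). Bound (1) uses a Rademacher complexity estimate of Kakade *et al.* (2012). An inequality of Maurer *et al.* (2014) improves that estimate to order $\Lambda B\sqrt{(K+\log p)/n}$. As Section 5 shows, this improvement does not carry over to the excess risk.

For smooth losses, Srebro *et al.* (2010) proved bounds governed by the optimal risk, with a factor $\log^3n$ in the complexity term for empirical risk minimizers. Multi-output bounds using smoothness were obtained by Reeve and Kabán (2020) and by Zhang and Zhang (2025). Stochastic approximation methods admit bounds in terms of the gradient noise at the optimum (Ilandarideva *et al.*, 2023). In our notation the latter have leading term $\Lambda B\sqrt{\tau\log(p)/n}$, so the total noise is still multiplied by $\log p$.

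The closest result with an additive form is due to Lounici *et al.* (2011). They obtained the dependence $K+\log p$ for the group lasso in a well-specified linear model with fixed design and independent Gaussian errors. The PU-ML problem has none of these properties. Sources of individual proof ideas are credited where they are used.

**1.3. Contribution.** We show that the excess risk is governed by $\tau+\kappa\log p$.

- Theorem 1 proves this for the estimator in (1) with smooth convex losses, in expectation and with high probability. The leading term is never of larger order than (1). It can be smaller than (1) by a factor $\sqrt K$, and smaller than $\Lambda B\sqrt{\tau\log(p)/n}$ by a factor $\sqrt{\min(K,\log p)}$.
- Theorem 2 allows weights estimated from the same sample.
- Theorem 3 gives a one-pass method for general convex losses. It needs only second moments, and its bound does not contain $K$.
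- Theorem 4 gives matching lower bounds for both methods.

Section 2 introduces the notation. Sections 3 and 4 analyze the two methods, Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Multi-label positive unlabelled learning

**2.1. Background.** Let $\mathbf x\in\mathbb R^p$ satisfy $\|\mathbf x\|_\infty\le B$, and let $\mathbf y,\mathbf s\in\{0,1\}^K$ satisfy $s_k\le y_k$. We observe $n$ independent copies $(\mathbf x^{(i)},\mathbf s^{(i)})$ of $(\mathbf x,\mathbf s)$. The posterior, the propensity score and the weight are

$$q_k(\mathbf x)=P(y_k=1|\mathbf x),\quad e_k(\mathbf x)=P(s_k=1|y_k=1,\mathbf x),\quad w_k(\mathbf x)=P(y_k=0|s_k=0,\mathbf x).$$

We replace $y_k$ by a pseudo-label $t_k$, using one of two rules:

$$\text{(W)}\quad t_k=1-w_k(\mathbf x)(1-s_k),\qquad\qquad\text{(P)}\quad t_k=s_k/e_k(\mathbf x).$$

Rule (P), due to Bekker *et al.* (2019), requires $e_k>0$. Both rules satisfy $E[t_k|\mathbf x]=q_k(\mathbf x)$. Given losses $l^+$ and $l^-$ for positive and negative examples, define the random function $\phi_k(u)=t_kl^+(u)+(1-t_k)l^-(u)$.

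A matrix $A\in\mathbb R^{K\times p}$ has rows $a_k$ and columns $A_j$. Put $\|A\|_{2,1}=\sum_j\|A_j\|_2$ and $\mathcal A=\{A:\|A\|_{2,1}\le\Lambda\}$. With $P_n$ denoting the sample average, the risk for the true targets and its empirical version are

$$R(A)=E\sum_k\phi_k(a_k^T\mathbf x),\qquad\hat R(A)=P_n\sum_k\phi_k(a_k^T\mathbf x).$$

Let $A^*$ and $\hat A$ minimize $R$ and $\hat R$ over $\mathcal A$, and write $\mathcal E(A)=R(A)-R(A^*)$. Under (W), $\hat A$ is exactly the estimator in (1).

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We abbreviate

$$L=\log(2p),\qquad L_n=L\log(e+4n/L).$$

**2.2. Residuals.** Except in Section 4, we assume the following.

**(S)** Almost surely, each $\phi_k$ is convex and $\phi_k'$ is $\beta$-Lipschitz, where $\beta>0$.

Under (W), this holds whenever $l^\pm$ have these properties. For the log loss, $\phi_k(u)=\log(1+e^u)-t_ku$, so (S) holds under both rules with $\beta=1/4$.

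Let $u_k^*=a_k^{*T}\mathbf x$ and $g_k=\phi_k'(u_k^*)$. For the log loss, $g_k=\sigma(u_k^*)-t_k$ is the usual residual, where $\sigma$ is the logistic function. Let $\Sigma=E[gg^T]$, and let $\tau,\kappa$ be finite numbers with

$$\operatorname{tr}\Sigma\le\tau,\qquad\|\Sigma\|\le\kappa,\tag{2}$$

where $\|\cdot\|$ is the spectral norm.

Put $d_k(u)=\phi_k(u_k^*+u)-\phi_k(u_k^*)-g_ku$, so that $0\le d_k(u)\le\beta u^2/2$. With $v=(A-A^*)\mathbf x$ we have

$$\mathcal E(A)=H(A)+D(A),\qquad H(A)=E[g^Tv],\qquad D(A)=E\sum_kd_k(v_k).\tag{3}$$

The term $H(A)$ is the derivative of $R$ at $A^*$ in the direction $A-A^*$. Hence $H\ge0$ on $\mathcal A$. The empirical versions of $H$ and $D$ are denoted by $\hat H$ and $\hat D$.

## 3. Weighted empirical risk minimization: A bound adapted to label dependence

**3.1. Auxiliary results.** As in Mendelson (2018), we treat the two terms of (3) separately and use only a one-sided estimate for $D$. The first lemma adapts the entropic descent argument that Burstein *et al.* (2026) developed for restricted isometries. It also uses level sets in the manner of Haviv and Regev (2016).

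**Lemma 1.** *Let $z$ be a random element with a component $\mathbf x\in[-1,1]^p$. Let $h(u,z)\ge0$ be measurable and $1$-Lipschitz in $u$, with $h(0,z)=0$. Put $f_a(z)=h(a^T\mathbf x,z)$. With probability at least $1-\delta$, all $a$ with $\|a\|_1\le1$ satisfy*

$$Ef_a^2\le96P_nf_a^2+\frac{36}{n}\left(11L_n+\log\frac1\delta\right).$$

*Proof.* Draw $2n$ independent copies $z_i$ of $z$, arrange them in $n$ pairs, and condition on them.

*Step 1: Descent.* Let $\Phi(\zeta)=\log\sum_j(e^{\zeta_j}+e^{-\zeta_j})$. Its second derivative in a direction $\xi$ is the variance of a variable with values $\pm\xi_j$, so it is at most $\|\xi\|_\infty^2$.

Fix $a$ and start from $\zeta=0$. At each level $m=1,2,\dots$, repeat the following step as long as possible: find $i$ with $|(a-\nabla\Phi(\zeta))^T\mathbf x_i|>2^{-m}$, and add $\pm2^{-m}\mathbf x_i$ to $\zeta$, with the sign of this inner product.

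The potential $\Phi(\zeta)-a^T\zeta$ is nonnegative and starts at $L$. A step at level $m$ lowers it by at least $4^{-m}/2$. The numbers $N_m$ of steps therefore satisfy

$$\sum_m4^{-m}N_m\le2L.\tag{4}$$

*Step 2: Coding.* A record of depth $m$ is a tuple $\nu=(\nu_1,\dots,\nu_m)$ of vectors in $\{0,1,\dots\}^{4n}$, where $\nu_j$ counts the uses of each signed index at level $j$. Every record determines a vector $\zeta(\nu)$ and a set

$$I(\nu)=\{i:h(\nabla\Phi(\zeta(\nu))^T\mathbf x_i,z_i)>2^{1-m}\}.$$

With $\gamma=L/(L+4n)$, give $\nu$ the mass

$$\mu(\nu)=2^{-m}\prod_{j\le m}\gamma^{\|\nu_j\|_1}(1-\gamma)^{4n}.$$

These masses sum to one over all records of all depths. The record $\nu^m$ produced by $a$ at the end of level $m$ satisfies

$$\log(1/\mu(\nu^m))\le\log(1+4n/L)\sum_{j\le m}N_j+2mL.$$

By (4) and $\sum_mm4^{-m}=4/9$,

$$3\sum_m4^{-m}\log(1/\mu(\nu^m))\le8L\log(1+4n/L)+\tfrac83L\le11L_n.\tag{5}$$

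*Step 3: Level sets.* By the stopping rule, $I(\nu^m)$ contains every $i$ with $f_a(z_i)>3\cdot2^{-m}$, and it contains only indices with $f_a(z_i)>2^{-m}$. Since $0\le f_a\le1$, it follows that

$$\tfrac1{36}f_a^2(z_i)\le\sum_m4^{-m}\mathbf 1\{i\in I(\nu^m)\}\le\tfrac43f_a^2(z_i).\tag{6}$$

*Step 4: Random splitting.* Let independent fair coins send one index of each pair to a training set $T$ and the other to $T'$. Put $Y(I)=|I\cap T'|-2|I\cap T|$. A pair contributes to $Y(I)$ either $0$, or $-1$, or one of $1$ and $-2$ with equal probabilities. Since $e^{1/3}+e^{-2/3}<2$, we have $Ee^{Y(I)/3}\le1$.

Consequently $S=\sum_\nu\mu(\nu)e^{Y(I(\nu))/3}$ has mean at most one, and every record satisfies $Y(I(\nu))\le3\log S+3\log(1/\mu(\nu))$. Apply this to $\nu^m$ and sum with weights $4^{-m}$. By (5) and (6),

$$Q:=\sup_a\left[\frac1{36}\sum_{i\in T'}f_a^2(z_i)-\frac83\sum_{i\in T}f_a^2(z_i)\right]\le\log S+11L_n.$$

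Thus $Ee^Q\le e^{11L_n}$. Unconditionally, the two halves are independent samples. By Jensen's inequality, the same bound holds when the sum over $T'$ is replaced by $nEf_a^2$. Markov's inequality completes the proof. ■

The next lemma passes from one target to $K$ targets at an additive cost of $\log K$.

**Lemma 2.** *With probability at least $1-\delta/2$, all $A\in\mathcal A$ satisfy*

$$D(A)\le96\hat D(A)+\frac{360\beta\Lambda^2B^2}{n}\left(11L_n+\log\frac{2K^2}{\delta}\right).$$

*Proof.* Smoothness gives $0\le d_k(u-d_k'(u)/\beta)\le d_k(u)-d_k'(u)^2/(2\beta)$. Hence $\sqrt{2d_k/\beta}$ is $1$-Lipschitz, as observed by Srebro *et al.* (2010).

Consider the radii $r=2^{1-m}\Lambda$, $m=0,\dots,K-1$. For each $k$ and $r$, apply Lemma 1 with features $\mathbf x/B$, the function $h(u)=\sqrt{2d_k(rBu)/\beta}/(rB)$, and failure probability $\delta/(2K^2)$. With probability at least $1-\delta/2$, for all $k$, $r$ and $\|a\|_1\le r$,

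$$Ed_k(a^T\mathbf x)\le96P_nd_k(a^T\mathbf x)+\frac{18\beta r^2B^2}{n}\left(11L_n+\log\frac{2K^2}{\delta}\right).\tag{7}$$

Minkowski's inequality gives

$$\sum_k\|a_k-a_k^*\|_1^2\le\|A-A^*\|_{2,1}^2\le4\Lambda^2.$$

Let $r_k$ be the smallest radius that is at least $\|a_k-a_k^*\|_1$. Then $\sum_kr_k^2\le16\Lambda^2+K4^{2-K}\Lambda^2\le20\Lambda^2$. Summing (7) over $k$ with $r=r_k$ proves the claim. ■

**Lemma 3.** *Let $\|g\|_2\le M$ almost surely, and put $G=\max_j\|P_n[x_jg]-E[x_jg]\|_2$ and $u=\log(2p/\delta)$. With probability at least $1-\delta/2$,*

$$G\le B\left(2\sqrt{\frac\tau n}+\sqrt{\frac{2\kappa u}n}+\frac{8Mu}{3n}\right).$$

*Proof.* We use the inequality of Bousquet (2002). Let $Z$ be the supremum of sums of $n$ i.i.d. terms over a countable class of centred functions bounded by $b$, with variances at most $V$. Then

$$Z\le EZ+\sqrt{2u(nV+2bEZ)}+bu/3$$

with probability at least $1-e^{-u}$. The right-hand side is at most $2EZ+\sqrt{2nVu}+4bu/3$.

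Write $Z=n\|P_n[x_jg]-E[x_jg]\|_2$ as a supremum over a countable dense set of unit vectors. We may take $b=2BM$ and $V=B^2\kappa$, and $EZ\le(EZ^2)^{1/2}\le B\sqrt{n\tau}$. A union bound over $j$ finishes the proof. ■

**3.2. Main result.** For $0<\delta\le1$ define

$$\Psi(\delta)=\Lambda B\sqrt{\frac{\tau+\kappa\log(2p/\delta)}n}+\frac{\Lambda BM\log(2p/\delta)+\beta\Lambda^2B^2\,(L_n+\log(K/\delta))}n.$$

**Theorem 1.** *Assume (S), (2) and $\|g\|_2\le M$. With probability at least $1-\delta$, every minimizer $\hat A$ satisfies $\mathcal E(\hat A)\lesssim\Psi(\delta)$. Moreover,*

$$E\,\mathcal E(\hat A)\lesssim\Lambda B\sqrt{\frac{\tau+\kappa L}n}+\frac{\Lambda BML+\beta\Lambda^2B^2(L_n+\log K)}n.\tag{8}$$

*Proof.* Work on the events of Lemmas 2 and 3. Since $H\ge0$, identity (3) and Lemma 2 give

$$\mathcal E(A)\lesssim H(A)+\hat D(A)+\Psi(\delta),\qquad A\in\mathcal A.\tag{9}$$

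We have $|H(A)-\hat H(A)|\le\|A-A^*\|_{2,1}G$ and $\hat H(A)+\hat D(A)=\hat R(A)-\hat R(A^*)$. Therefore

$$H(A)+\hat D(A)\le\hat R(A)-\hat R(A^*)+2\Lambda G.\tag{10}$$

For $A=\hat A$, the right-hand side is at most $2\Lambda G\lesssim\Psi(\delta)$. This proves the first claim. Since $\Psi(e^{-u})\le(1+2u)\Psi(1)$, integrating the tail yields (8). ■

Under (W) with $\rho$-Lipschitz losses, one may always take $M^2=\tau=\kappa=\rho^2K$. With these worst possible values, the leading term of (8) has the order (1). For nonnegative losses one may also take $\tau=2\beta R(A^*)$, by the smoothness argument in Lemma 2.

To see the gain, consider the log loss under (W), and suppose that $q_k=\sigma(u_k^*)$. Then $g_k=w_k(\mathbf x)(P(s_k=1|\mathbf x)-s_k)$, so that

$$Eg_k^2\le\min\{1/4,\,P(s_k=1)\}.$$

Thus one may take $\tau=\bar s:=E\sum_ks_k$, the mean number of observed labels per instance.

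Suppose also that, given $\mathbf x$, each $s_k$ is correlated with fewer than $\Delta$ others. By Gershgorin's theorem, the conditional correlation matrix has norm at most $\Delta$. Hence $\Sigma\preceq\Delta\operatorname{diag}(Eg_k^2)$, and in the leading term

$$K\log p\quad\text{is replaced by}\quad\bar s+\min(\bar s,\Delta)\log(2p).$$

Under (P), the same argument allows $\tau=\sum_kE[q_k/e_k]$ and $\kappa=\Delta\max_kE[q_k/e_k]$.

**3.3. Estimated weights.** Consider the log loss, without assuming a correct model. Let $\tilde A$ minimize the empirical risk over $\mathcal A$ when each $t_k^{(i)}$ is replaced by $t_k^{(i)}+\varepsilon_{ik}$. The errors may depend on the whole sample. For estimated weights $\hat w_k$, they are $\varepsilon_{ik}=(1-s_k^{(i)})(w_k-\hat w_k)(\mathbf x^{(i)})$. Put

$$\omega_{ik}=\sigma'(a_k^{*T}\mathbf x^{(i)}),\qquad\chi=\frac1n\sum_{i,k}\frac{\varepsilon_{ik}^2}{\omega_{ik}}.$$

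Curvature is known to make nuisance errors enter quadratically (Foster and Syrgkanis, 2023). Here this holds without sample splitting.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$ and simultaneously for all errors,*

$$\mathcal E(\tilde A)\lesssim\Psi(\delta)+c_0\chi,$$

*where $c_0=2$ if all $|\varepsilon_{ik}|\le\omega_{ik}/4$, and $c_0=1+\Lambda B$ otherwise.*

*Proof.* Fix $i,k$ and drop these indices. Since $|\sigma''|\le\sigma'$, we have $d''(u)\ge\omega e^{-|u|}$ (cf. Bach, 2010). Integrating twice gives

$$d(u)\ge\omega(e^{-|u|}+|u|-1)\ge\frac{\omega u^2}{2+|u|}.$$

By the arithmetic-geometric mean inequality,

$$\varepsilon u\le\frac{d(u)}2+\frac{(2+|u|)\varepsilon^2}{2\omega}.$$

If $|\varepsilon|\le\omega/4$ and $|u|\ge2$, then already $\varepsilon u\le d(u)/2$. In either case of the theorem, therefore, $\varepsilon u\le d(u)/2+c_0\varepsilon^2/\omega$ for all $|u|\le2\Lambda B$.

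The definition of $\tilde A$ now gives

$$\hat R(\tilde A)-\hat R(A^*)\le\frac1n\sum_{i,k}\varepsilon_{ik}(\tilde a_k-a_k^*)^T\mathbf x^{(i)}\le\tfrac12\hat D(\tilde A)+c_0\chi.$$

By (10) and $H\ge0$, we obtain $H(\tilde A)+\hat D(\tilde A)\le2c_0\chi+4\Lambda G$. The claim follows from (9) and Lemma 3. ■

With the other parameters fixed, weights accurate to order $n^{-1/4}$ thus preserve the rate $n^{-1/2}$.

## 4. One-pass method: Separating features from directions

The second method learns a probability vector over the features and, separately, a direction in $\mathbb R^K$ for each feature. Related separations appear in Jin *et al.* (2010) and Cutkosky and Orabona (2018). The probabilities follow a second-order multiplicative update (cf. Cesa-Bianchi *et al.*, 2007), based on the polynomial $\psi(u)=1-u+u^2/2$ of Catoni (2012).

Start with $\pi_j^{(1)}=1/p$ and $\mathbf u_j^{(1)}=0$. For $i=1,\dots,n$:

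1. Let $A^{(i)}$ have columns $\Lambda\pi_j^{(i)}\mathbf u_j^{(i)}$.
2. On the $i$-th observation compute $\gamma^{(i)}=(\phi_k'(a_k^{(i)T}\mathbf x^{(i)}))_{k\le K}$. Put $z_j^{(i)}=x_j^{(i)}\gamma^{(i)}/B$ and $\xi_j^{(i)}=z_j^{(i)T}\mathbf u_j^{(i)}$.
3. Let $\mathbf u_j^{(i+1)}$ be the projection of $\mathbf u_j^{(i)}-\eta_1z_j^{(i)}$ onto the Euclidean unit ball.
4. Let $\pi^{(i+1)}$ be the probability vector proportional to $(\pi_j^{(i)}\psi(\eta_2\xi_j^{(i)}))_j$.

The output is $\bar A=n^{-1}\sum_iA^{(i)}\in\mathcal A$, and the cost is $O(nKp)$.

We weaken (S) as follows, with $\phi_k'$ denoting a measurable choice of subgradient.

**(C)** Each $\phi_k$ is convex. There are $\beta\ge0$ and square integrable functions $g_k\in\partial\phi_k(u_k^*)$ and $b_k\ge0$ of $(\mathbf x,\mathbf s)$ such that $H\ge0$ on $\mathcal A$ and

$$|\phi_k'(u_k^*+u)-g_k|\le b_k+\beta|u|\quad\text{for all }u.$$

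Condition (S) gives (C) with $b=0$. For convex $\rho$-Lipschitz losses under (W), a choice of $g$ with $H\ge0$ exists by first-order optimality, since subdifferentiation commutes with expectation (Rockafellar and Wets, 1982). For these losses (C) always holds with $\beta=0$ and $b_k=2\rho$.

**Theorem 3.** *Assume (C), and let $\Sigma_b=E[bb^T]$. Suppose that $\operatorname{tr}\Sigma+\operatorname{tr}\Sigma_b\le\tau$ and $\|\Sigma\|+\|\Sigma_b\|\le\kappa$, with $\tau,\kappa>0$ if $\beta=0$. Take*

$$1/\eta_1=6\beta\Lambda B+\sqrt{3n\tau},\qquad1/\eta_2=12\beta\Lambda B+\sqrt{3n\kappa/L}.$$

*Then*

$$E\,\mathcal E(\bar A)\le8\Lambda B\sqrt{\frac{\tau+\kappa L}n}+\frac{33\beta\Lambda^2B^2L}n.\tag{11}$$

*Proof.* Fix $A\in\mathcal A$. Let $v=(A-A^*)\mathbf x$, $\gamma_k=\phi_k'(a_k^T\mathbf x)$ and $J(A)=E[\gamma^Tv]$. By convexity, $\mathcal E(A)\le J(A)$. Monotonicity of subgradients and (C) give

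$$(|\gamma_k-g_k|-b_k)_+^2\le\beta(\gamma_k-g_k)v_k.$$

Hence $\gamma=g+\gamma'+\gamma''$, where $|\gamma_k'|\le b_k$ and $E\|\gamma''\|_2^2\le\beta(J(A)-H(A))\le\beta J(A)$. For fixed $\mathbf u$ with $\|\mathbf u\|_2\le1$, we have $E(\mathbf u^T\gamma')^2\le E(\sum_k|u_k|b_k)^2\le\|\Sigma_b\|$. Thus

$$E\|\gamma\|_2^2\le3(\tau+\beta J(A)),\qquad E(\mathbf u^T\gamma)^2\le3(\kappa+\beta J(A)).\tag{12}$$

Write $A_j^*=\Lambda\pi_j^*\mathbf u_j^*$, with $\pi^*$ a probability vector and $\|\mathbf u_j^*\|_2\le1$. Then

$$\frac{\gamma^{(i)T}(A^{(i)}-A^*)\mathbf x^{(i)}}{\Lambda B}=\sum_j\pi_j^*z_j^{(i)T}(\mathbf u_j^{(i)}-\mathbf u_j^*)+\sum_j(\pi_j^{(i)}-\pi_j^*)\xi_j^{(i)}.\tag{13}$$

Projection does not increase the distance to $\mathbf u_j^*$. Expanding the squared distance and telescoping gives

$$\sum_iz_j^{(i)T}(\mathbf u_j^{(i)}-\mathbf u_j^*)\le\frac1{2\eta_1}+\frac{\eta_1}2\sum_i\|\gamma^{(i)}\|_2^2.\tag{14}$$

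For the second sum in (13), the update rule implies that, for every $j_0$,

$$\sum_i\log\sum_j\pi_j^{(i)}\psi(\eta_2\xi_j^{(i)})=\log\frac1p\sum_j\prod_i\psi(\eta_2\xi_j^{(i)})\ge-L+\sum_i\log\psi(\eta_2\xi_{j_0}^{(i)}).$$

On the left use $\log y\le y-1$. On the right use $\log\psi(u)\ge-u-u^2/2$, which follows from $\psi(u)\psi(-u)=1+u^4/4\ge1$. Averaging over $j_0$ with weights $\pi^*$ gives

$$\sum_{i,j}(\pi_j^{(i)}-\pi_j^*)\xi_j^{(i)}\le\frac L{\eta_2}+\frac{\eta_2}2\sum_{i,j}(\pi_j^{(i)}+\pi_j^*)(\xi_j^{(i)})^2.\tag{15}$$

The vectors $\pi^{(i)}$ and $\mathbf u_j^{(i)}$ depend only on earlier observations, so (12) applies conditionally on those. For $\bar J=n^{-1}\sum_iEJ(A^{(i)})$, which is finite, (13)–(15) yield

$$\bar J\le\Lambda B\left[\frac1{2n\eta_1}+\frac{3\eta_1}2(\tau+\beta\bar J)+\frac L{n\eta_2}+3\eta_2(\kappa+\beta\bar J)\right].$$

The coefficient of $\bar J$ on the right is at most $1/2$. Therefore

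$$\bar J\le2\Lambda B\left(\sqrt{\frac{3\tau}n}+2\sqrt{\frac{3\kappa L}n}\right)+\frac{\beta\Lambda^2B^2(6+24L)}n.$$

Convexity gives $E\mathcal E(\bar A)\le\bar J$. Bound (11) follows from the Cauchy–Schwarz inequality and $L\ge\log2$. ■

With $\beta=0$ and $b_k=2\rho$, (11) gives the order (1) for every convex Lipschitz loss. For the hinge loss one can instead take $\beta=1/\epsilon$ and $b_k=\mathbf 1\{\,\big||u_k^*|-1\big|<\epsilon\}$, so that only scores near a kink contribute to $\Sigma_b$. For the log loss under (P), the propensities need not be bounded away from zero: it suffices that each $E[q_k/e_k]$ is finite.

## 5. Lower bounds

In this section we use the log loss. An *instance* is a distribution together with rule (W) or (P). An estimator receives the sample and the map $(\mathbf x,\mathbf s)\mapsto t$, and returns a matrix.

Let $\tau/K\le\kappa\le\tau$, which is the range possible for a trace and a largest eigenvalue. Denote by $\mathcal M$ the minimax expected excess risk over instances satisfying (2). Denote by $\mathcal M_{\rm ERM}$ the supremum of $E\max_{\hat A}\mathcal E(\hat A)$ over such instances with rule (W), where the maximum is over all empirical minimizers. The radius $\Lambda B=\sqrt K$ below is the smallest at which all $K$ scores can have magnitude one.

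**Theorem 4.** *Let $p\ge\max(n,10^6)$.*

*(a) If $\Lambda B=\sqrt K$, then*

$$\mathcal M\asymp\min\left\{K,\ \sqrt{\frac{K(\tau+\kappa L)}n}+\frac{KL}n\right\}.$$

*(b) If in addition $\tau\le K\le p$, then*

$$\mathcal M_{\rm ERM}\asymp\min\left\{K,\ \sqrt{\frac{K(\tau+\kappa L)}n}+\frac{KL_n}n\right\}.$$

*(c) For any $\Lambda,B,\tau>0$, we have $\mathcal M\asymp\Lambda B\sqrt{(\tau+\kappa L)/n}$ once $n/L$ and $p/n$ exceed a threshold depending on $\Lambda,B,K,\tau,\kappa$.*

*Proof.* The upper bounds follow from Theorem 3, from Theorem 1 with $M=\sqrt K$, and from the bound $\mathcal E\le2\Lambda B\sqrt K$ on $\mathcal A$.

All instances used for the lower bounds are well specified. Pinsker's inequality therefore gives

$$\mathcal E(A)\ge2\sum_kE\big(q_k(\mathbf x)-\sigma(a_k^T\mathbf x)\big)^2.\tag{16}$$

*Step 1: The leading term.* We combine a group-sparse packing (cf. Lounici *et al.*, 2011) with blocks of identical targets. Let $\tau>0$ and $m=\lceil\tau/\kappa\rceil$, so that $m\le K$ and $\kappa/2\le\tau/m\le\kappa$. Split the targets into $m$ blocks with sizes between $K/(2m)$ and $2K/m$.

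Choose $\eta,c\in(0,1]$ with $\eta/c=\tau/(2K)$ and $\max(\eta,c)=1$. Set

$$\alpha=\frac{\Lambda B}{\sqrt K},\qquad r_0=4\alpha\sqrt{\frac{n\eta cm}{m+L}},\qquad r=\lceil r_0\rceil.$$

In all three parts of the theorem, $\alpha^2\le r\le5\sqrt p$. In part (c) we also have $r_0\ge1$.

Take $r$ disjoint groups of $\lfloor p/r\rfloor\ge4(2p)^{1/4}$ features. A greedy choice and Hoeffding's inequality give a set $\mathcal C\subset\{\pm1\}^m$ with at least $e^{m/8}$ elements and pairwise Hamming distances at least $m/4$. A *letter* consists of a position in a group and an element of $\mathcal C$. Let $N$ be the number of letters.

A second greedy choice gives a set $\Theta$ of words of length $r$, any two differing in at least $r/2$ letters, with $|\Theta|\ge N^r/(2^rN^{r/2})$. Hence $|\Theta|\ge4$ and $\log|\Theta|\ge r(m+L)/16$.

A word $\theta$ defines a matrix $A_\theta\in\mathcal A$ with one nonzero column in each group. The letter gives the position of this column and the signs of its entries $\pm\Lambda/(r\sqrt K)$, which are constant on blocks. Each differing letter contributes at least $\Lambda^2/(2r^2)$ to the squared Frobenius distance, so

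$$\|A_\theta-A_{\theta'}\|_F^2\ge\Lambda^2/(4r),\qquad\theta\ne\theta'.\tag{17}$$

With probability $\eta$, let $\mathbf x$ be uniform on $\{\pm B\}^p$ and let $e_k=c$. Otherwise let $\mathbf x=0$ and $e_k=0$. Put $q_k=\sigma((A_\theta\mathbf x)_k)$. Given $\mathbf x$, let the pairs $(y_k,s_k)$ be equal within blocks and independent across blocks. Use (W) if $c=1$ and (P) otherwise.

Then $t_k=s_k/c$ for $\mathbf x\ne0$ and $t_k=1/2$ for $\mathbf x=0$, whatever $\theta$ is. The matrix $\Sigma$ is block diagonal with entries in $[0,\eta/c]$. Thus $\operatorname{tr}\Sigma\le\tau/2$ and $\|\Sigma\|\le\tau/m\le\kappa$.

Condition on $\mathbf x\ne0$, and let $u,u'$ be the scores of one target under $\theta,\theta'$. They are Rademacher sums with variance $\alpha^2/r\le1$. Hence

$$P(\max(|u|,|u'|)>5)\le2/25,\qquad E(u-u')^4\le3\big(E(u-u')^2\big)^2.$$

By the Cauchy–Schwarz inequality, this event carries less than half of $E(u-u')^2$. Outside it, $|\sigma(u)-\sigma(u')|\ge\sigma'(5)|u-u'|$. Removing the conditioning and using (17), we obtain

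$$\sum_kE(q_k^\theta-q_k^{\theta'})^2\gtrsim\eta\Lambda^2B^2/r.\tag{18}$$

Let $P_\theta$ be the law of the sample, and let $P_0$ be the corresponding law for the zero matrix. The Kullback–Leibler divergence of $\mathrm{Bernoulli}(c\sigma(u))$ from $\mathrm{Bernoulli}(c/2)$ is at most the chi-square divergence, which is at most $cu^2/4$. Therefore

$$KL(P_\theta\|P_0)\le\frac{n\eta cm\alpha^2}{4r}\le\frac{r(m+L)}{64}\le\frac14\log|\Theta|.$$

By Fano's inequality, every estimator of a uniformly chosen $\theta$ errs with probability at least $1-1/4-\log2/\log|\Theta|\ge1/4$. Decoding to the nearest posterior and using (16) and (18) gives

$$\mathcal M\gtrsim\frac{\eta\Lambda^2B^2}{r},\qquad\text{while}\qquad\frac{\eta\Lambda^2B^2}{r_0}=\frac{\Lambda B}4\sqrt{\frac{\tau(1+L/m)}{2n}}\asymp\Lambda B\sqrt{\frac{\tau+\kappa L}n}.$$

This gives the leading term whenever $r_0\ge1$, and so proves (c).

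Suppose now that $\alpha=1$ and $r_0<1$. If $\eta=1$, we have obtained $\mathcal M\gtrsim K$. Otherwise $c=1$ and $\eta<(1+L/m)/(16n)$. The leading term is then $\lesssim KL/n$, so Step 2 covers this case.

*Step 2: The remainder for every estimator.* From now on $\Lambda B=\sqrt K$ and $d=\lfloor\log_2p\rfloor$. We use $2^d$ features and set the others to zero. We take rule (W) with $e_k\equiv0$, so that $t_k=q_k(\mathbf x)$ and $\Sigma=0$.

Index the features by $\omega\in\{\pm1\}^d$, and draw $\theta$ uniformly from the same set. For each $j\le d$, let $\mathbf x=B\theta_j(\omega_j)_\omega$ with probability $1/\max(2n,d)$. With the remaining probability let $\mathbf x=0$. Put $q_k=\sigma(1)$ for $\mathbf x\ne0$ and $q_k(0)=1/2$. The weights do not depend on $\theta$. The model holds for the matrix whose only nonzero column is column $\theta$, with all entries $1/B$.

Each type $j$ is absent from the sample with probability at least $1/2$. In that case $\theta_j$ is independent of the estimator, so each estimated score at this point is nonpositive with probability at least $1/2$. By (16),

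$$\mathcal M\gtrsim\frac{Kd}{\max(2n,d)}\asymp K\min(1,L/n).$$

This completes the proof of (a).

*Step 3: The remainder for empirical risk minimizers.* For $\tau\le K$, Steps 1 and 2 use only rule (W), so they also bound $\mathcal M_{\rm ERM}$ from below. This settles (b) for $n<d$. For $n\ge d$ it remains to show $\mathcal M_{\rm ERM}\gtrsim KL_n/n$. We use the subspace construction of Błasiok *et al.* (2019). Put

$$h=\max\{1,\lfloor\tfrac14\log_2(n/d)\rfloor\},\qquad\eta=\frac{2^hhd}{64n}.$$

Then $h\le d/4$, $\eta\le1$ and $hd\asymp L_n$.

With probability $\eta$, let $\mathbf x=(B(-1)^{\omega^Tz})_{\omega\in\mathbb F_2^d}$, where $z$ is uniform on $\mathbb F_2^d$. Otherwise let $\mathbf x=0$. Take $q_k\equiv1/2$ and $e_k\equiv0$. Then $A^*=0$, $\Sigma=0$ and $\phi_k(u)=\log(2\cosh(u/2))$.

For a subspace $U$ of dimension $h$, the matrix with all rows equal to $\mathbf 1_U/(2^hB)$ belongs to $\mathcal A$. Its scores at a nonzero $\mathbf x$ equal $\mathbf 1\{z\in U^\perp\}$. If no sampled $z$ lies in $U^\perp$, this matrix minimizes $\hat R$, and its excess risk is

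$$K\eta2^{-h}\log\cosh(1/2)\asymp KL_n/n.$$

Let $Z$ count such subspaces. By Markov's inequality, the number $n'$ of nonzero observations is at most $2^hhd/32$ with probability at least $1/2$. Condition on such a value of $n'$. For independent uniform subspaces $U,V$ of dimension $h$ and $j=\dim(U\cap V)$,

$$\frac{EZ^2}{(EZ)^2}=E\left(1+\frac{(2^j-1)4^{-h}}{(1-2^{-h})^2}\right)^{n'}.$$

The integrand equals one for $j=0$. For $1\le j\le h$ it is at most $\exp(dh2^{j-h}/8)\le e^{dj/8}$, because $h2^{-h}\le j2^{-j}$. A union bound over independent $j$-tuples in $U$ gives

$$P(\dim(U\cap V)\ge j)\le2^{hj}2^{(h-d)j}\le2^{-dj/2}.$$

The ratio is therefore at most $1+\sum_{j\ge1}e^{-dj/5}\le2$, and conditionally $P(Z>0)\ge1/2$. A minimizer with excess risk $\gtrsim KL_n/n$ thus exists with probability at least $1/4$. ■

Taking $\kappa=\tau=K$ shows that (1) cannot be improved uniformly in its own parameters, so a measure of label dependence is necessary. It also shows that the excess risk is not bounded by a constant multiple of $\rho$ times the Rademacher complexity with independent signs for the targets, which is $\lesssim\Lambda B\sqrt{(K+L)/n}$. The published proof of (1) uses such a comparison. That step fails for dependent targets, although our lower bounds do not contradict (1) itself.

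## 6. Conclusions

For smooth convex losses, the excess risk of jointly regularized PU-ML learning is governed by $\tau+\kappa\log p$. The total residual noise is paid for once, and the cost of feature search depends only on its strongest direction. In the range of Theorem 4, the one-pass method is minimax optimal. Empirical risk minimization has the same leading term and, with the worst choice among minimizers, loses exactly one logarithm in the remainder.

The results do not cover non-convex losses, and the one-pass method takes bounds on $\tau$ and $\kappa$ as inputs. Theorem 2 quantifies the cost of inaccurate weights, but estimating them consistently still requires information about the labelling mechanism.

## References

Bach, F. (2010). Self-concordant analysis for logistic regression, *Electronic Journal of Statistics* **4**: 384–414.

Bekker, J., Robberechts, P. and Davis, J. (2019). Beyond the selected completely at random assumption for learning from positive and unlabeled data, *Proceedings of ECML PKDD*, pp. 71–85.

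Błasiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, *Proceedings of FOCS*.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes, *Comptes Rendus Mathématique* **334**(6): 495–500.

Burstein, W., Iosevich, A. and Krause, B. (2026). Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**(4): 1148–1185.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice, *Machine Learning* **66**: 321–352.

Coudray, O., Keribin, C., Massart, P. and Pamphile, P. (2023). Risk bounds for positive-unlabeled learning under the selected at random assumption, *Journal of Machine Learning Research* **24**, arXiv:2201.06277.

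Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces, *Proceedings of COLT*.

Foster, D.J. and Syrgkanis, V. (2023). Orthogonal statistical learning, *Annals of Statistics* **51**(3): 879–908.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices, *Proceedings of SODA*.

Ilandarideva, S., Juditsky, A., Lan, G. and Li, T. (2023). Accelerated stochastic approximation with state-dependent noise, arXiv:2307.01497.

Jin, R., Hoi, S.C.H. and Yang, T. (2010). Online multiple kernel learning: Algorithms and mistake bounds, *Proceedings of ALT*.

Kakade, S.M., Shalev-Shwartz, S. and Tewari, A. (2012). Regularization techniques for learning with matrices, *Journal of Machine Learning Research* **13**: 1865–1890.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A.B. (2011). Oracle inequalities and optimal inference under group sparsity, *Annals of Statistics* **39**(4): 2164–2204.

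Maurer, A., Pontil, M. and Romera-Paredes, B. (2014). An inequality with applications to structured sparsity and multitask dictionary learning, *Proceedings of COLT*.

Mendelson, S. (2018). Learning without concentration for general loss functions, *Probability Theory and Related Fields* **171**: 459–502.

Reeve, H.W.J. and Kabán, A. (2020). Optimistic bounds for multi-output prediction, arXiv:2002.09769.

Rejchel, W., Teisseyre, P. and Mielniczuk, J. (2023). Joint empirical risk minimization for instance-dependent positive-unlabeled data, arXiv:2312.16557.

Rockafellar, R.T. and Wets, R.J.-B. (1982). On the interchange of subdifferentiation and conditional expectation for convex functionals, *Stochastics* **7**(3): 173–182.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Optimistic rates for learning with a smooth loss, arXiv:1009.3896.

Teisseyre, P. (2022). Joint feature selection and classification for positive unlabelled multi-label data using weighted penalized empirical risk minimization, *International Journal of Applied Mathematics and Computer Science* **32**(2): 311–322.

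Zhang, Y.-F. and Zhang, M.-L. (2025). Tight and fast bounds for multi-label learning, *Proceedings of ICML*, PMLR **267**: 76909–76938.
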